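# Exact Semidefinite Formulations of Block Constrained Quadratic Problems in Rank Two, and Their Absence in Rank Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which ranks of the objective the maximization of a convex quadratic form over a product of $m$ balls has an exact semidefinite formulation, that is, one system of linear matrix inequalities valid for all data of given dimensions. In rank two we give such a formulation, of size exponential in $m$. If the blocks have size at least two, some inequality of order at least $m/2$ is unavoidable. We also prove that in rank two the relaxation by consistent distributions on triples of blocks is exact. In particular, the triangle inequalities suffice for positive semidefinite binary problems of rank two. In rank three or more, with at least 43 blocks of size at least two, no exact semidefinite formulation of any size exists. In that case every data-independent semidefinite relaxation, including every level of the Lasserre hierarchy, has a gap on some instance.

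## 1 Introduction

The subject of this paper is the block constrained problem

$$
\begin{aligned}
\max_{x_i\in\mathbb R^{n_i}}\quad & \Big\|\sum_{i=1}^m A_ix_i\Big\|^2\\
s.t.\quad & \|x_i\|\le 1,\qquad i=1,\dots,m,
\end{aligned}\tag{PN}
$$

where $A_i\in\mathbb R^{r\times n_i}$. With $A=[A_1,\dots,A_m]$, the objective matrix $A^TA$ has rank at most $r$. We call $r$ the *rank* of the problem and denote the optimal value by $\Phi(A)^2$.

Shtern and Ben-Tal [20] study (PN) as the worst case error of a linear filter whose noise vectors lie in ellipsoids. There $r$ is the dimension of the state, which stays small while $m$ grows with the horizon. Moreover, $A$ depends on the filter. A designer therefore needs to impose $\Phi(A)\le t$ as a constraint in which $A$ is variable.

Two of the solvable cases in [20, Section 4] are defined by the dimensions alone. For $m\le2$ the standard SDP relaxation is exact. For $r=2$ the authors reach accuracy $\epsilon$ by solving $O(1/\epsilon)$ conic quadratic problems. The standard relaxation is not exact in this second case: three unit columns at angles of $120^\circ$ give $9/2$ instead of $4$. This raises our question. *Is there an exact semidefinite program behind the rank two case as well, and up to which rank does one exist?*

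Earlier work on low rank is mostly algorithmic. With scalar blocks and fixed rank, (PN) is solved in polynomial time by listing the vertices of a zonotope [1, 21]. Wang and Xia [22] show that a small rank makes a factorized SDP relaxation easy to solve, but its gap remains. In robust optimization, exact semidefinite counterparts of conic quadratic constraints are known for a few uncertainty sets, such as a single ellipsoid [5, Chapter 6]. For (PN) the general tool is Nesterov's $2/\pi$ approximation [15]. The triangle inequalities are known to be exact when the underlying graph has no $K_5$ minor [4]. They have also been studied under a bound on the rank of the *solution* [8], which is a different hypothesis from ours.

On the negative side, Scheiderer [18] found the first convex semialgebraic sets with no semidefinite representation. Separable quantum states [11] and copositive matrices [6] are later examples. To our knowledge, these results do not address (PN) when the rank is held fixed.

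We show that for blocks of size at least two, and with no limit on $m$, the dividing line runs between rank two and rank three. In rank two, classical tools combine to give one linear matrix inequality (LMI) of exponential order, and we prove that order $m/2$ is necessary. We also show that three blocks at a time determine the optimal value. In rank three we construct 42 planar ellipses whose weighted sums imitate, near one direction, an arbitrary ternary sextic. This rules out semidefinite formulations of every size.

**Paper organization.** Section 2 defines representations and gives a method for proving that they do not exist. Section 3 treats rank two, including the MAX-CUT case. Section 4 treats rank three and draws the consequences for relaxations. Two auxiliary lemmas are proved in the appendices.

## 2 Semidefinite Representations of Problem (PN)

Exchanging two maximizations gives

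$$
\Phi(A)=\max_{\|u\|=1}\sum_{i=1}^m\|A_i^Tu\|. \tag{1}
$$

Thus $\Phi$ is a norm. Its epigraph is

$$
\mathcal K=\mathcal K(r;n_1,\dots,n_m)=\{(A,t):\Phi(A)\le t\}.
$$

**Definition 2.1.** A *representation* of a set $C$ is a description

$$
C=\{z:\ \exists v,\ M_j(z,v)\succeq0,\ j=1,\dots,p\},
$$

where $M_j$ is an affine map into the symmetric $N_j\times N_j$ matrices. Its *order* is $\max_jN_j$ and its *size* is $\sum_jN_j$. An *exact semidefinite formulation* of (PN) is a representation of $\mathcal K$.

Affine preimages preserve the order and the size. Setting rows, columns or blocks of $A$ to zero therefore shows that a representation of $\mathcal K$ gives one for all smaller dimensions.

If a nonempty bounded set $C$ has a representation, then $\{(z,s):s\ge0,\ z\in sC\}$ has one of the same order. To see this, multiply the constant terms by $s$. For $s=0$, any solution $z$ is a recession direction of $C$ and hence vanishes. We refer to this step as *homogenization*.

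When all $n_i=1$, the cone $\mathcal K$ is described by $2^m$ conic quadratic inequalities, so it has a representation in every rank. Our lower bounds for larger blocks use two published results.

**Theorem 2.1** (Scheiderer [18, Corollary 4.25]). *The cone of nonnegative polynomials of degree at most $6$ in two variables has no representation.*

**Theorem 2.2** (Averkov [3]; Fawzi [10] for $k=2$). *Every representation of the cone of nonnegative univariate polynomials of degree at most $2k$ has order at least $k+1$.*

We will obtain these cones as limits of affine sections of $\mathcal K$, so we need representations to survive limits. The next lemma is a variant of the rescaling argument of Briët, Dadush and Pokutta [7].

**Lemma 2.3.** *Let nonempty bounded convex sets $C_k$ converge to a compact set $C$ in the Hausdorff distance. If every $C_k$ has a representation of size at most $N$ and order at most $\nu$, then $C$ has a representation of order at most $\nu$.*

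*Proof.* See Appendix A. □

**Lemma 2.4.** *Let $\mathcal P\subset\mathbb R^D$ be a closed convex cone with nonempty interior, and let $\mathcal B=[-1,1]^D$. Let $\Lambda_\epsilon$, for small $\epsilon>0$, be affine maps from $\mathbb R^D$ to the space of pairs $(A,t)$. Assume that:*

*(i) if $\epsilon_k\to0$, $p_k\to p$ in $\mathcal B$ and $\Lambda_{\epsilon_k}(p_k)\in\mathcal K$, then $p\in\mathcal P$;*

*(ii) if $p\in\mathcal B\cap\operatorname{int}\mathcal P$, then $\Lambda_\epsilon(p)\in\mathcal K$ for all sufficiently small $\epsilon$.*

*If $\mathcal K$ has a representation of order $\nu$, then $\mathcal P$ has one of order at most $\nu$.*

*Proof.* The sets $C_\epsilon=\mathcal B\cap\Lambda_\epsilon^{-1}(\mathcal K)$ have representations of order at most $\nu$ and of one fixed size. By (i) and compactness, they eventually lie in any neighborhood of $C=\mathcal B\cap\mathcal P$. The set $\mathcal B\cap\operatorname{int}\mathcal P$ is dense in $C$, and by (ii) each of its finite subsets eventually lies in $C_\epsilon$. Hence $C_\epsilon\to C$. Lemma 2.3 gives a representation of $C$, and homogenization gives one of its conic hull $\mathcal P$. □

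## 3 Exact Formulations in Rank Two

Throughout this section $r=2$ and $u(\theta)=(\cos\theta,\sin\theta)$.

### 3.1 A Single Matrix Inequality

For a vector $v$, the matrix $\Gamma(v)=\begin{pmatrix}0&v^T\\ v&0\end{pmatrix}$ has largest eigenvalue $\|v\|$. Following the description of sums of distances by Nie, Parrilo and Sturmfels [17], we form the Kronecker sum

$$
L(u)=\sum_{i=1}^m I\otimes\cdots\otimes\Gamma(A_i^Tu)\otimes\cdots\otimes I=u_1L_1+u_2L_2 .
$$

It has order $N=\prod_i(n_i+1)$, it is linear in $A$, and $\lambda_{\max}(L(u))=\sum_i\|A_i^Tu\|$. The variable $u$ can now be eliminated, as in Ando's characterization of the numerical radius [2].

**Proposition 3.1.** *We have $\Phi(A)\le t$ if and only if there is a skew-symmetric $S\in\mathbb R^{N\times N}$ with*

$$
\begin{pmatrix}tI-L_1&-L_2-S\\ -L_2+S&tI+L_1\end{pmatrix}\succeq0. \tag{2}
$$

*Proof.* The map $\xi\mapsto u=(\xi_1^2-\xi_2^2,\,2\xi_1\xi_2)$ is onto $\mathbb R^2$, and $\|u\|=\|\xi\|^2$. By (1), $\Phi(A)\le t$ is therefore equivalent to

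$$
\xi_1^2\,w^T(tI-L_1)w-2\xi_1\xi_2\,w^TL_2w+\xi_2^2\,w^T(tI+L_1)w\ge0\qquad\forall\,\xi\in\mathbb R^2,\ w\in\mathbb R^N .
$$

A nonnegative form that is quadratic in $\xi\in\mathbb R^2$ and quadratic in $w$ is a sum of squares of bilinear forms [9]. Equivalently, it has a PSD Gram matrix with respect to $(\xi_1w,\xi_2w)$. The Gram matrices of our form are exactly the matrices in (2). □

Consequently, for a two dimensional state, minimizing the worst case error over any affine family of matrices $A$ is a semidefinite program.

The same certificate bounds the level of the Lasserre hierarchy [13]. We write the constraints of (PN) as $\|x_i\|^2=1$, which does not change its value. Level $\ell$ then uses squares of polynomials of degree at most $\ell$, and multiples of the constraints of degree at most $2\ell$.

**Corollary 3.2.** *Level $2m$ of the Lasserre hierarchy is exact for every rank two instance, whatever the block sizes.*

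*Proof.* Let $t=\Phi(A)$ and factor the matrix in (2) as $[V_1,V_2]^T[V_1,V_2]$. Put

$$
w=\bigotimes_i\tfrac1{\sqrt2}(1,x_i),\qquad a=V_1w,\qquad b=V_2w,\qquad s=\sum_iA_ix_i .
$$

With $\nu_i=(1+\|x_i\|^2)/2$ we have $w^Tw=\prod_i\nu_i$ and $w^TL(u)w=\sum_iu^TA_ix_i\prod_{j\ne i}\nu_j$. Replacing each $\nu_j$ by $1$ changes these polynomials by multiples of the constraints of degree at most $2m$. Modulo such multiples,

$$
\|a\|^2=t-s_1,\qquad \|b\|^2=t+s_1,\qquad a^Tb=-s_2 .
$$

Lagrange's identity gives $t^2-\|s\|^2=\sum_{k<l}(a_kb_l-a_lb_k)^2$ modulo multiples of the constraints of degree at most $4m$. □

### 3.2 A Lower Bound on the Order

The order of (2) is large. Some growth with $m$ is necessary, even if many inequalities are allowed.

**Theorem 3.3.** *If all $n_i\ge2$, every representation of $\mathcal K(2;n_1,\dots,n_m)$ has order at least $\lceil m/2\rceil$. In particular, for $m\ge5$ there is no exact conic quadratic formulation.*

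*Proof.* We may assume that $m=2k+1$ and that all $n_i=2$. Let $\mathcal P$ be the cone of nonnegative real trigonometric polynomials $p(\phi)=\sum_{|l|\le k}p_le^{\mathrm il\phi}$. The substitution $\tau=\tan(\phi/2)$ identifies $\mathcal P$ linearly with the cone of Theorem 2.2.

For $0<\epsilon<1$,

$$
\|\operatorname{Diag}(1+\epsilon,1-\epsilon)\,u(\phi/2)\|=|1+\epsilon e^{\mathrm i\phi}|=\sum_{l\in\mathbb Z}c_le^{\mathrm il\phi}.
$$

Multiplying the binomial series of $(1+\epsilon e^{\pm\mathrm i\phi})^{1/2}$ gives

$$
c_l=c_{-l},\qquad |c_l|\le\frac{\epsilon^{|l|}}{1-\epsilon^2},\qquad c_l=\binom{1/2}{|l|}\epsilon^{|l|}\big(1+O(\epsilon^2)\big)\ \text{ for fixed } l .
$$

Let $\phi_j=2\pi j/m$. Rotating the diagonal matrix above gives matrices $B_j$ with $\|B_j^Tu(\phi/2)\|=|1+\epsilon e^{\mathrm i(\phi-\phi_j)}|$. Define $\Lambda_\epsilon(p)=(A,t)$ by

$$
t=c_0,\qquad A_j=w_jB_j,\qquad w_j=\frac1m\Big(1-\epsilon^{k+1/2}\sum_{|l|\le k}\frac{p_l}{c_l}e^{\mathrm il\phi_j}\Big).
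$$

The weights are real. They equal $1/m+O(\epsilon^{1/2})$ uniformly for $p\in\mathcal B$, so they are positive for small $\epsilon$.

The $l$th Fourier coefficient of $\sum_j\|A_j^Tu(\phi/2)\|$ is $c_l\sum_jw_je^{-\mathrm il\phi_j}$. Since $m=2k+1$, for $|l|\le k$ it equals $c_0\delta_{l0}-\epsilon^{k+1/2}p_l$. The terms with $|l|>k$ add up to $O(\epsilon^{k+1})$. Hence, uniformly in $\phi$ and $p\in\mathcal B$,

$$
t-\sum_j\|A_j^Tu(\phi/2)\|=\epsilon^{k+1/2}\big(p(\phi)+O(\epsilon^{1/2})\big).
$$

Both conditions of Lemma 2.4 follow, and Theorem 2.2 gives order at least $k+1$. Finally, every conic quadratic system has a representation of order two. □

### 3.3 Three Blocks at a Time

The certificate of Section 3.1 couples all the blocks. If we allow distributions in place of finitely many moments, triples are enough.

**Definition 3.1.** A *locally consistent family* assigns to each set $J$ of at most three indices a probability measure $\mu_J$ on the product of the balls indexed by $J$, so that $\mu_{J'}$ is the marginal of $\mu_J$ whenever $J'\subset J$. Its *value* is

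$$
\sum_{i,j=1}^m\mathbb E_{\mu_{\{i,j\}}}\big[x_i^TA_i^TA_jx_j\big].
$$

Such a family need not come from a distribution on all $m$ blocks.

**Theorem 3.4.** *In rank two, the largest value of a locally consistent family is $\Phi(A)^2$.*

The proof first enlarges the ellipses $A_i\{\|x_i\|\le1\}$ until they add up to a disc. For two summands the following lemma is classical [14].

**Lemma 3.5.** *Let $E_1,\dots,E_m$ be compact convex planar sets, symmetric about the origin, whose sum lies in the unit disc $D$ and meets its boundary. Then there are compact convex sets $K_i\supseteq E_i$, symmetric about the origin, with $K_1+\dots+K_m=D$.*

*Proof.* See Appendix B. □

*Proof of Theorem 3.4.* Point masses at a maximizer attain $\Phi(A)^2$. For the upper bound we may assume $\Phi(A)=1$. Let $K_i$ be given by Lemma 3.5, and let $h_i(\theta)$ be its support function in the direction $u(\theta)$.

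The distribution $h_i+h_i''$ is a nonnegative measure [19]. These measures add up to Lebesgue measure, because $\sum_ih_i=1$. They therefore have $\pi$-periodic densities $\rho_i\ge0$ with $\sum_i\rho_i=1$.

Put $e(\theta)=u(\theta+\pi/2)$. The boundary point of $K_i$ with normal $u(\phi)$ is $c_i(\phi)=h_iu+h_i'e$, and $c_i'=\rho_ie$. Since $c_i(\phi-\pi)=-c_i(\phi)$,

$$
c_i(\phi)=\frac14\int_0^{2\pi}\rho_i(\theta)\operatorname{sgn}\big(\sin(\phi-\theta)\big)\,e(\theta)\,d\theta .
$$

Every point of $K_i$ is $\lambda c_i(\phi)$ for some $(\lambda,\phi)\in[0,1]\times[0,2\pi]$. Choosing the lexicographically smallest pair, we obtain Borel functions $y_i$ with

$$
A_ix_i=\frac14\int_0^{2\pi}\rho_i(\theta)\,y_i(\theta,x_i)\,e(\theta)\,d\theta,\qquad |y_i|\le1,\qquad y_i(\theta+\pi,\cdot)=-y_i(\theta,\cdot).
$$

Given a locally consistent family, define

$$
Y(\theta,\theta')=\sum_{i,j}\rho_i(\theta)\rho_j(\theta')\,\mathbb E\big[y_i(\theta,x_i)\,y_j(\theta',x_j)\big],\qquad
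d(\alpha)=\frac1{4\pi}\int_0^{2\pi}\big(1-Y(\theta,\theta+\alpha)\big)\,d\theta .
$$

The function $Y$ is symmetric and changes sign when either argument is shifted by $\pi$. Hence $d$ is even and $d(\pi-\alpha)=1-d(\alpha)$. The value of the family is

$$
\frac1{16}\int_0^{2\pi}\!\!\int_0^{2\pi}Y(\theta,\theta')\cos(\theta-\theta')\,d\theta\,d\theta'=-\frac\pi2\int_0^\pi d(\alpha)\cos\alpha\,d\alpha. \tag{3}
$$

Any $a,b,c\in[-1,1]$ satisfy $ab+bc-ac\le1$. Apply this to $y_i(\theta,x_i)$, $y_j(\theta',x_j)$ and $y_l(\theta'',x_l)$. Take the expectation under $\mu_{\{i,j,l\}}$, and average with the weights $\rho_i(\theta)\rho_j(\theta')\rho_l(\theta'')$. Consistency gives

$$
Y(\theta,\theta')+Y(\theta',\theta'')-Y(\theta,\theta'')\le1,
$$

and so $d(\alpha+\beta)\le d(\alpha)+d(\beta)$. Subadditivity under rotations is also the device of Kindler and O'Donnell [12].

Let $F(T)=\int_0^Td(\alpha)\,d\alpha$. Integrating $d(T)\le d(\alpha)+d(T-\alpha)$ over $\alpha\in[0,T]$ gives $Td(T)\le2F(T)$. Thus $F(T)/T^2$ is nonincreasing. Since $F(\pi)=\pi/2$, we get $F(T)\ge T^2/(2\pi)$ on $[0,\pi]$. Integration by parts now yields

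$$
\int_0^\pi d(\alpha)\cos\alpha\,d\alpha=-\frac\pi2+\int_0^\pi F(\alpha)\sin\alpha\,d\alpha\ \ge\ -\frac\pi2+\frac{\pi^2-4}{2\pi}=-\frac2\pi .
$$

By (3), the value is at most $1$. □

### 3.4 The MAX-CUT Case

For $m\ge3$, let $\mathrm{MET}_m$ be the set of symmetric matrices with unit diagonal that satisfy the triangle inequalities

$$
1+\sigma_i\sigma_jX_{ij}+\sigma_i\sigma_lX_{il}+\sigma_j\sigma_lX_{jl}\ge0
$$

for all distinct $i,j,l$ and all signs $\sigma$.

**Corollary 3.6.** *If $W\succeq0$ has rank at most two, then*

$$
\max_{x\in\{\pm1\}^m}x^TWx=\max_{X\in\mathrm{MET}_m}Tr(WX).
$$

*Proof.* Write $W=A^TA$ with scalar blocks. For $X\in\mathrm{MET}_m$, give $\sigma\in\{\pm1\}^J$ the mass $2^{-|J|}\big(1+\sum_{i<j,\ i,j\in J}\sigma_i\sigma_jX_{ij}\big)$. This is a locally consistent family of value $Tr(WX)$, so Theorem 3.4 bounds the right side by the left. The reverse inequality holds because $xx^T\in\mathrm{MET}_m$. □

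*Remark 3.1.* The corollary fails in rank four. For $m=5$ and $W=I-\frac15\mathbf 1\mathbf 1^T$, the left side is $24/5$. The matrix with off-diagonal entries $-1/3$ lies in $\mathrm{MET}_5$ and has value $16/3$.

## 4 No Exact Formulation in Rank Three

In view of Theorem 2.1, we aim to make the slack $t\|u\|-\sum_i\|A_i^Tu\|$ resemble an arbitrary bivariate sextic near one direction $u$. Only nonnegative weights can be placed on the terms $\|A_i^Tu\|$. We therefore need a configuration with positive weights that touches the sphere to order higher than six and stays inside it elsewhere.

### 4.1 A Flat Configuration of Ellipses

Each of the functions

$$
f_\pm(\tau)=\sqrt{1\pm\tau+\tau^2/2}=\|(1\pm\tau/2,\ \tau/2)\|,\qquad f_0(\tau)=\|(2,\tau)\|
$$

is the norm of an affine map into the plane.

**Lemma 4.1.** *The function $\Delta(\tau)=8+\tau^2-f_+(\tau)-f_-(\tau)-3f_0(\tau)$ is positive for $\tau\ne0$, and $\Delta(\tau)=O(\tau^8)$ as $\tau\to0$.*

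*Proof.* Put $\xi=f_0(\tau)-2\ge0$, so that $\tau^2=4\xi+\xi^2$. Then

$$
R:=8+\tau^2-3f_0=2+\xi+\xi^2,\qquad (f_++f_-)^2=2+\tau^2+\sqrt{4+\tau^4}.
$$

Let $Z=R^2-2-\tau^2=2+4\xi^2+2\xi^3+\xi^4$. Then $R^2-(f_++f_-)^2=Z-\sqrt{4+\tau^4}$, and expanding $Z^2-4-\tau^4$ gives

$$
\Delta=\frac{19\xi^4+16\xi^5+12\xi^6+4\xi^7+\xi^8}{(R+f_++f_-)\,\big(Z+\sqrt{4+\tau^4}\big)}.
$$

Both claims follow, since $\xi>0$ for $\tau\neq0$ and $\xi\le\tau^2/4$. □

From here on, $\mathcal P$ is the cone of Theorem 2.1. The box $\mathcal B$ consists of the polynomials of degree at most six in $y\in\mathbb R^2$ with coefficients in $[-1,1]$.

**Lemma 4.2.** *There are matrices $B_1,\dots,B_{42}\in\mathbb R^{3\times2}$ for which the functions $h_j(y)=\|B_j^T(1,y)\|$ have the following properties.*

*(i) For some weights $\bar w_j>0$, the function*

$$
g_0(y)=10+\|y\|^2-\sum_j\bar w_jh_j(y)
$$

*is positive for $y\ne0$, and it is $O(\|y\|^8)$ as $y\to0$.*

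*(ii) To every polynomial $q$ of degree at most six one can assign, linearly in $q$, an affine function $\ell_q$ and numbers $\omega_j(q)$ such that $G_q=\ell_q+\sum_j\omega_j(q)h_j$ satisfies*

$$
|G_q(y)-q(y)|\le C_0\|y\|^7\qquad\forall\,q\in\mathcal B,\ y\in\mathbb R^2,
$$

*for a constant $C_0\geq1$.*

*Proof.* Let $e_a=(\cos\frac{a\pi}7,\sin\frac{a\pi}7)$. The 42 functions are

$$
f_\sigma(\lambda e_a^Ty),\qquad \sigma\in\{+,-,0\},\quad\lambda\in\{1,2\},\quad a=0,\dots,6 .
$$

(i) Use the weight $1/(7\lambda^2)$ for $\sigma=\pm$ and $3/(7\lambda^2)$ for $\sigma=0$. Since $\sum_a(e_a^Ty)^2=\frac72\|y\|^2$,

$$
g_0(y)=\frac17\sum_{a,\lambda}\lambda^{-2}\Delta(\lambda e_a^Ty).
$$

Now apply Lemma 4.1.

(ii) Let $U$ be the span of $1$, $\tau$ and the six functions $f_\sigma(\lambda\tau)$. We claim that $U$ contains a function $\tau^l+O(\tau^7)$ for each $l\le6$. For $l\le1$ this is clear, and for $l=2$ it is Lemma 4.1. Next, using $f_+-f_-=2\tau/(f_++f_-)$ and Lemma 4.1,

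$$
f_0=2+\frac{\tau^2}4-\frac{\tau^4}{64}+\frac{\tau^6}{512}+O(\tau^8),\qquad
f_+-f_-=\tau-\frac{\tau^3}8-\frac{\tau^5}{128}+O(\tau^7).
$$

The two scales $\lambda=1,2$ separate $\tau^4$ from $\tau^6$, and $\tau^3$ from $\tau^5$. This proves the claim.

The seven vectors $e_a$ are pairwise nonparallel, so the powers $(e_a^Ty)^l$ span the binary forms of degree $l$ for each $l\le6$. Hence every monomial $q$ has a function $G_q$ of the required form with $G_q-q=O(\|y\|^7)$ near the origin. The same bound holds away from the origin, where $G_q-q$ grows at most like $\|y\|^6$. Extend the assignment linearly. □

### 4.2 The Main Theorem

**Theorem 4.3.** *Let $r\ge3$ and $m\ge43$, and suppose that at least 42 blocks have $n_i\ge2$. Then $\mathcal K(r;n_1,\dots,n_m)$ has no representation.*

*Proof.* It suffices to treat $r=3$ with 42 blocks of size two and one scalar block. We construct maps $\Lambda_\epsilon$ that satisfy Lemma 2.4. Theorem 2.1 then completes the proof. Below, $C$ denotes constants independent of $\epsilon$ and of $p\in\mathcal B$.

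*The instances.* For $0<\epsilon<1$, let $p_\epsilon(y)=\epsilon^6p(y/\epsilon)$, a rescaling that is also used in [18]. The map $p\mapsto p_\epsilon$ is linear and sends $\mathcal B$ into itself. Put

$$
\delta=\epsilon^4,\qquad t=2\delta^{-2},\qquad w_j=\bar w_j-\epsilon\,\omega_j(p_\epsilon),\qquad b(y)=2\delta^{-2}-10-\epsilon\,\ell_{p_\epsilon}(y).
$$

For small $\epsilon$, all $w_j$ are positive for every $p\in\mathcal B$. Let

$$
A_j=w_j\operatorname{Diag}(1,\delta^{-1},\delta^{-1})B_j,\qquad j\le42,
$$

and let $A_{43}\in\mathbb R^3$ be defined by $A_{43}^T(1,\delta y)=b(y)$. The map $\Lambda_\epsilon(p)=(A,t)$ is affine in $p$.

Multiples of the vectors $(1,\delta y)$ are dense in $\mathbb R^3$. By (1), $\Lambda_\epsilon(p)\in\mathcal K$ if and only if

$$
t\sqrt{1+\delta^2\|y\|^2}\mp b(y)-\sum_jw_jh_j(y)\ge0\qquad\forall\,y\in\mathbb R^2, \tag{4}
$$

for both signs. With the term $+b(y)$, the left side is at least $2\delta^{-1}\|y\|+2\delta^{-2}-C(1+\|y\|)$. This is positive for all $y$ once $\epsilon$ is small.

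With the term $-b(y)$, the left side of (4) is

$$
g(y)=\big(\Psi(y)-\|y\|^2\big)+g_0(y)+\epsilon\,G_{p_\epsilon}(y), \tag{5}
$$

where $\Psi(y)=2\delta^{-2}\big(\sqrt{1+\delta^2\|y\|^2}-1\big)$ satisfies

$$
0\le\|y\|^2-\Psi(y)\le\tfrac14\epsilon^8\|y\|^4. \tag{6}
$$

Thus, for small $\epsilon$, membership in $\mathcal K$ is equivalent to $g\ge0$.

*Condition (i).* Fix $z\in\mathbb R^2$. By (5), (6) and Lemma 4.2,

$$
\epsilon^{-7}g(\epsilon z)=p(z)+O(\epsilon)
$$

uniformly in $p\in\mathcal B$. Hence any limit of polynomials whose instances lie in $\mathcal K$ is nonnegative at $z$.

*Condition (ii).* Let $p\in\mathcal B\cap\operatorname{int}\mathcal P$. Then $p(z)\ge c(1+\|z\|^6)$ for some $c\in(0,1]$, and so $p_\epsilon(y)\ge c(\epsilon^6+\|y\|^6)$. We check that $g>0$ in three regions.

For $\|y\|\le c/C_0$, we use $g_0\ge0$ and obtain

$$
g(y)\ge\epsilon\big(c\epsilon^6+c\|y\|^6-C_0\|y\|^7\big)-\tfrac14\epsilon^8\ \ge\ c\epsilon^7-\tfrac14\epsilon^8 .
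$$

This is positive for small $\epsilon$.

For $\|y\|\ge1$, the form (4) of $g$ gives $g(y)\ge\Psi(y)-C_1\|y\|$, with $C_1>0$ independent of $\epsilon$. The ratio $\Psi(y)/\|y\|$ increases with $\|y\|$. At $\|y\|=C_1+1$ it tends to $C_1+1$, by (6). Hence $g>0$ on $\|y\|\ge C_1+1$ for small $\epsilon$.

On the remaining compact annulus, $g$ converges uniformly to $g_0$, which has a positive minimum there. □

Combining this theorem with Proposition 3.1 and the scalar case answers our question.

**Corollary 4.4.** *Fix the rank $r$ and a common block size $d$. Problem (PN) has an exact semidefinite formulation for every $m$ if and only if $r\le2$ or $d=1$.*

### 4.3 Consequences for Relaxations

A semidefinite relaxation of (PN) replaces $xx^T$ by a matrix from a set $\mathcal R$ that does not depend on the objective. The standard relaxation, every level of the Lasserre hierarchy, and their strengthenings by fixed valid LMIs are all of this form.

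**Corollary 4.5.** *Let $r=3$ and let the blocks be as in Theorem 4.3.*

*(i) Suppose that $\mathcal R$ has a representation and contains $xx^T$ whenever $\|x_i\|=1$ for all $i$. Then for some $A$,*

$$
\sup_{X\in\mathcal R}Tr(A^TAX)>\Phi(A)^2 .
$$

*(ii) For every $N$ there is $\epsilon_N>0$ such that no function $\tilde\Phi$ whose epigraph has a representation of size at most $N$ satisfies $\Phi\le\tilde\Phi\le(1+\epsilon_N)\Phi$.*

*Proof.* (i) Suppose that $\mathcal R$ is exact for all $A$. Then so is $\mathcal R_+=\{X\in\mathcal R:X\succeq0\}$. The polar

$$
\mathcal R_+^\circ=\{Z:\ Tr(ZX)\le1\ \ \forall X\in\mathcal R_+\}
$$

has a representation, because polarity preserves representability (see [18]). Exactness and a Schur complement give

$$
\{A:\Phi(A)\le1\}=\Big\{A:\ \exists Z\in\mathcal R_+^\circ,\ \begin{pmatrix}Z&A^T\\ A&I\end{pmatrix}\succeq0\Big\}.
$$

Homogenization now yields a representation of $\mathcal K$, contradicting Theorem 4.3.

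(ii) Otherwise, sets $\{\tilde\Phi\le1\}$ with representations of size at most $N$ converge to $\{\Phi\le1\}$. Lemma 2.3 and homogenization give the same contradiction. □

*Remark 4.1.* These statements concern formulations that work for all data. They are consistent with the finite convergence of the Lasserre hierarchy on a generic instance [16]. In rank three, no single level serves all instances, in contrast with Corollary 3.2.

**Conclusions.** For blocks of size at least two and arbitrarily many constraints, rank two is the largest rank in which (PN) has an exact semidefinite formulation. Three quantitative questions remain open here. In rank two, the smallest order of a formulation lies between $m/2$ and $2\prod_i(n_i+1)$, and we do not know whether polynomial size is possible. In rank three, we have not tried to minimize the number 43. Finally, Corollary 3.6 and Remark 3.1 leave open whether the triangle inequalities are exact in rank three.

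## A Proof of Lemma 2.3

Fix $k$ and collect the inequalities for $C_k$ in one block diagonal matrix $M(z,v)$. If the linear part of $M$ vanishes at $(\zeta,\upsilon)$, then $\zeta=0$, because $C_k$ is nonempty and bounded. Hence $z$ is an affine function of $M(z,v)$. It follows that $C_k$ is an affine image of the set $\mathcal S_k$ of PSD matrices in an affine space of block diagonal matrices.

Choose a finite $1/k$-net of $C_k$ and a preimage of each of its points. Append the scalar block $T-Tr(M)$, where $T$ exceeds the traces of these preimages. This makes $\mathcal S_k$ compact and changes its image by at most $1/k$. The images therefore still converge to $C$.

Replace the affine space by the affine hull of $\mathcal S_k$, and restrict each block to its range at a relative interior point. Then $\mathcal S_k$ contains a positive definite matrix. After a block diagonal congruence, we may assume that the determinant is maximized over $\mathcal S_k$ at $I$. Thus

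$$
\mathcal S_k=\{I+Y\succeq0:\ Y\in V_k\},
$$

where $V_k$ is a linear space. Optimality of $I$ gives $Tr(Y)=0$ for all $Y\in V_k$.

All matrices in $\mathcal S_k$ now have trace at most $N+1$, so these sets are uniformly bounded. Write the affine map as $I+Y\mapsto z_k+\Pi_kY$, with $\Pi_k=0$ on $V_k^\perp$. The set $\mathcal S_k$ contains $I+Y$ for every $Y\in V_k$ with $\|Y\|_F\le1$, and the images are uniformly bounded. Hence $z_k$ and $\Pi_k$ are bounded.

Pass to a subsequence along which the block orders are constant, $z_k\to z$, $\Pi_k\to\Pi$, and the orthogonal projectors $P_k$ onto $V_k$ converge to the projector onto a space $V$. Let $\mathcal S=\{I+Y\succeq0:Y\in V\}$.

Every limit of points of $\mathcal S_k$ lies in $\mathcal S$. Conversely, if $I+Y\in\mathcal S$ and $0<\theta<1$, then $I+\theta Y\succ0$, so $I+\theta P_kY\in\mathcal S_k$ for large $k$. Therefore $\mathcal S_k\to\mathcal S$, and

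$$
C=\{z+\Pi Y:\ Y\in V,\ I+Y\succeq0\}.
$$

Writing linear equations as pairs of scalar inequalities gives a representation of order at most $\nu$. □

## B Proof of Lemma 3.5

Consider all tuples of compact convex sets $K_i\supseteq E_i$, symmetric about the origin, with $\sum_iK_i\subseteq D$. By Blaschke's selection theorem [19], some tuple maximizes $\sum_i\int_0^\pi h_i$, where $h_i$ is the support function of $K_i$. The function $h=\sum_ih_i$ is $\pi$-periodic, satisfies $0\le h\le1$, and equals $1$ somewhere. We must show that $h\equiv1$.

Suppose that $h(\theta_0)<1$. Fix $i$ and a short interval $[\alpha,\beta]$ around $\theta_0$. Let $v$ solve

$$
v^Tu(\alpha)=h_i(\alpha),\qquad v^Tu(\beta)=h_i(\beta).
$$

For $\theta\in[\alpha,\beta]$, the vector $u(\theta)$ is a nonnegative combination of $u(\alpha)$ and $u(\beta)$. Sublinearity of the support function gives $h_i(\theta)\le v^Tu(\theta)$ there.

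For $\theta\in(\beta,\alpha+\pi)$, the vector $u(\beta)$ is a positive combination of $u(\alpha)$ and $u(\theta)$. Sublinearity now gives $v^Tu(\theta)\le h_i(\theta)$. The same inequality holds on $(\beta-\pi,\alpha)$ by the symmetric argument.

Consequently, replacing $K_i$ by $\operatorname{conv}(K_i\cup\{\pm v\})$ changes $h_i$ only on $[\alpha,\beta]$ modulo $\pi$, where it becomes $v^Tu(\theta)$. Since $h_i$ is continuous, the increase tends to zero uniformly as the interval shrinks. For a short enough interval the new tuple is therefore admissible, and maximality forces $h_i=v^Tu$ on $[\alpha,\beta]$.

This applies to every $i$ and every $\theta_0$ with $h(\theta_0)<1$. Hence $h''=-h\le0$ on the open set $\{h<1\}$. Each component of this set is a bounded interval on which $h$ is concave and at whose endpoints $h=1$. Concavity gives $h\ge1$ on the component, a contradiction. □
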